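# Ex-Post Truthful Federated Learning for Clients Who Value the Model: The Exponential Cost of Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Incentive mechanisms for federated learning (FL) aim to make clients truthful and to train an unbiased model, which for non-convex losses means an approximate stationary point of the average loss. We determine the cost of meeting both goals when a client's utility is its net payment minus its own private loss at the final model. We first show that ex-post incentive compatibility turns a stationarity guarantee into a global optimality guarantee. Now consider $N\ge2$ clients with normalized smooth losses on $\mathbb R^d$ and a small target gradient norm $\varepsilon$. Every randomized mechanism in which lying gains at most $1/(1000N)$ needs $(c/\varepsilon)^d$ bits of communication in the worst case, whatever its budget. We design an exactly truthful mechanism that uses $N(C/\varepsilon)^d\log^2(2/\varepsilon)$ expected bits, so the exponent is sharp. Here $c$ and $C$ are absolute constants. Truthful training to stationarity is also impossible in polynomial time for one sigmoid neuron with weight decay, unless NP = RP. Finally, for Lipschitz losses, polynomial communication suffices if a gain of $O(1/(N\varepsilon^6))$ is tolerated. It also suffices if truthfulness, accuracy and communication are all evaluated under a known finite prior.

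**KEYWORDS:** Federated learning; incentive compatibility; non-convex optimization; communication complexity; mechanism design

## 1 Introduction

Federated learning (FL) trains a shared model on data that remain with the clients [1]. Clients act in their own interest, so training must be paired with an incentive mechanism. Lu et al. [2] proposed one such mechanism, ENTIRE, for deep learning on non-IID data. It pursues two properties together. Clients reveal their private participation costs, and training approaches a stationary point of the unbiased, non-convex global loss.

In that model, a client cares only about its reward and its participation cost. Yet bias matters because clients with different data prefer different models, and a client who will use the model can benefit from distorting its updates [3]. Accounting for this raises three difficulties. *First, the private information is an entire loss function.* A contract menu ordered by one cost parameter cannot screen it. *Second, the classical remedy needs exact optimization.* Groves payments [4] make welfare maximization truthful, but they generally fail for suboptimal algorithms [5]. *Third, the designer has many other options.* It may randomize, select other stationary points, spend an unlimited budget, or tolerate a small gain from lying.

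Can any such design keep non-convex FL both truthful and efficient? For ex-post truthfulness, which must hold whatever the other clients' losses are, we show that none can. Our contributions are as follows.

(1) Structurally, we show that an ex-post truthful mechanism that finds approximate stationary points must find approximate global minimizers, given some slack in the smoothness bounds and a moment bound on its output (Theorem 1).

(2) Quantitatively, we determine the worst-case communication for smooth losses when lying may gain at most $1/(1000N)$. It is $(\Theta(1)/\varepsilon)^d$, up to a factor $N\log^2(2/\varepsilon)$ (Theorem 2). The lower bound allows randomization, arbitrary payments and unlimited local computation. The upper bound is attained by a new mechanism, RAndomly Centered Elimination (RACE). We also prove NP-hardness for one sigmoid neuron with weight decay (Theorem 5).

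(3) Constructively, we give two relaxations that restore polynomial communication for Lipschitz losses. At fixed accuracy, a gain from lying of order $1/N$ is achievable and optimal (Proposition 1). Under any known finite prior, an exactly Bayesian truthful mechanism exists whose average guarantees match those of gradient descent (Theorem 6).

Section 2 reviews earlier work. Section 3 presents the model and formulates the problem. Section 4 solves it, Section 5 treats the relaxations, and Section 6 concludes.

## 2 Related Work

Many FL mechanisms pay clients for resources. Ding et al. [6] designed contracts for multi-dimensional private information. Luo et al. [7] priced randomized participation for unbiased convex training, and Lu et al. [2] treated non-convex losses and private costs. These works assume that participating clients train on their true losses. Our results do not contradict them, but they show what dropping this assumption costs.

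Other mechanisms discourage false updates. Dorner et al. [8] considered competing clients. Chakarov et al. [3] obtained approximate truthfulness against gradient scaling and added noise for strongly convex losses. Chen and Wang [9] obtained approximate truthfulness for convex distributed problems. In contrast, we study non-convex losses and bound all training algorithms and all payment rules.

Truthfulness is known to make some combinatorial problems harder. Building on Roberts [10], Papadimitriou et al. [11] proved communication lower bounds for deterministic public project mechanisms. Lower bounds for truthfulness in expectation were obtained for value queries [12,13] and running time [14]. Communication separations are known for universally truthful auctions [15], for computing payments [16], and for randomized revenue maximization [17]. Our bound asks only for stationarity, counts only the bits needed to choose the model, and holds under approximate truthfulness in expectation for every $N\ge2$.

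Several of our tools have earlier sources. Lemma 1 applies weak monotonicity to one client at a time, as in proofs of Roberts' theorem [10,18]. Hidden wells are a standard device in global optimization [19]. Dughmi and Roughgarden [20] used random perturbations to make exact welfare maximization tractable, and our counting argument uses Minty's change of variables [21]. Theorem 6 uses the known fact that Groves payments give all clients a common objective [5].

## 3 System Model and Problem Formulation

This section defines the model, derives the convergence guarantee forced by truthfulness, and states the design problem.

### 3.1 System Model

A server and $N$ clients train a model $w\in\mathbb R^d$, starting from $0$. Client $i$ has a private loss $L_i$. We call $\mathbf L=(L_1,\dots,L_N)$ a *profile*, and its global loss is $L=\frac1N\sum_iL_i$.

**Assumption 1** (Smoothness). *Each $L_i$ is $1$-smooth, that is, $\nabla L_i$ is $1$-Lipschitz. Moreover, $\|\nabla L_i(0)\|\le1$.*

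**Assumption 2** (Bounded Initial Gap). *$L(0)-\inf L\le1$.*

A profile is *admissible* if it satisfies both assumptions. It is a *Lipschitz profile* if, in addition, $\|\nabla L_i\|\le1$ everywhere for all $i$. Lipschitz profiles have bounded heterogeneity, as assumed in [2]. Smoothness $\beta$ and gap $\Delta$ reduce to this normalization by measuring losses in units of $\Delta$ and gradients in units of $\sqrt{\beta\Delta}$.

A *mechanism* is a randomized interactive protocol. From the bits received so far and its random coins, the server decides which client uploads the next bit, or stops. Broadcasts and local computation are free. On stopping, the server outputs a model $w$, participation levels $q_i\in[0,1]$ and rewards $R_i\in\mathbb R$. Client $i$ has utility

$$U_i=\alpha R_i-e_iq_i+L_i(0)-L_i(w),\tag{1}$$

where $\alpha>0$ is the reward sensitivity and $e_i\in[0,e_{\max}]$ is a private cost. The first two terms form the utility in [2].

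The protocol prescribes a strategy for each type $(e_i,L_i)$. To *misreport* is to follow the strategy of another type. Write $\mathbb E_{\mathbf L}$ for expectation under honest play, and let $\mathcal D$ be a set of profiles.

**Definition 1** (Stationarity). A mechanism is *$\varepsilon$-stationary* on $\mathcal D$ if $\mathbb E_{\mathbf L}\|\nabla L(w)\|^2\le\varepsilon^2$ for every $\mathbf L\in\mathcal D$.

**Definition 2** (IC). A mechanism is *$\delta$-incentive compatible* ($\delta$-IC) on $\mathcal D$ if, at every profile in $\mathcal D$, no client gains more than $\delta$ in expected utility by a unilateral misreport that keeps the profile in $\mathcal D$. The expected rewards and losses involved are required to be finite.

**Definition 3** (IR). A mechanism is *individually rational* if honest play gives every client non-negative expected utility.

Throughout, $0<\varepsilon\le1$, and $\mathcal D$ is the set of admissible profiles unless stated otherwise. Definition 1 is the convergence criterion of [2]. Definition 2 is ex-post truthfulness in expectation. Giving the loss terms in (1) any common positive weight only rescales $\delta$ and the payments.

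### 3.2 Convergence Analysis

Incentive compatibility constrains one client at a time. The next lemma turns it into a constraint on a change shared by many clients.

**Lemma 1.** *Let a mechanism be $\delta$-IC on $\mathcal D$. Let $\mathbf L^{(j)}$ be obtained from $\mathbf L$ by adding a function $u$ to the losses of clients $1,\dots,j$. If $\mathbf L^{(0)},\dots,\mathbf L^{(k)}\in\mathcal D$, then*

$$\mathbb E_{\mathbf L^{(k)}}u(w)\le\mathbb E_{\mathbf L}u(w)+2k\delta.\tag{2}$$

**Proof.** Hold all costs $e_i$ fixed, and write $\mathbb E_j$ for $\mathbb E_{\mathbf L^{(j)}}$. Let $\tau$ and $\tau'$ be the expectations of $\alpha R_j-e_jq_j$ at $\mathbf L^{(j-1)}$ and $\mathbf L^{(j)}$. These profiles differ only at client $j$, so

$$\tau-\mathbb E_{j-1}L_j\ge\tau'-\mathbb E_jL_j-\delta,\qquad \tau'-\mathbb E_j(L_j+u)\ge\tau-\mathbb E_{j-1}(L_j+u)-\delta.$$

Adding gives $\mathbb E_ju\le\mathbb E_{j-1}u+2\delta$. Summing over $j$ proves (2). □

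The payments have cancelled, so no budget can relax (2). We now choose $u$ to replace the global loss by a shallow convex bowl.

**Theorem 1.** *Let a mechanism be $\varepsilon$-stationary and $\delta$-IC. Let $\mathbf L$ be admissible, with each $L_i$ being $\frac13$-smooth and $\|\nabla L_i(0)\|\le\frac13$. Suppose $L$ has a global minimizer $w^*$. Then, for $0<\lambda\le1/(3+3\|w^*\|^2)$,*

$$\mathbb E_{\mathbf L}L(w)-L(w^*)\le\frac\lambda2\,\mathbb E_{\mathbf L}\|w-w^*\|^2+\frac{\varepsilon^2}{6\lambda^2}+2N\delta.\tag{3}$$

*In particular, if $D\ge\max\{1,\|w^*\|\}$ and $\mathbb E_{\mathbf L}\|w-w^*\|^2\le D^2$, the left side is at most $7D^4\varepsilon^{2/3}+2N\delta$.*

**Proof.** Put $g(w)=\frac\lambda2\|w-w^*\|^2$ and $u=g-L$. Each $L_i+u$ satisfies Assumption 1, because $\lambda\le\frac13$ and $\lambda\|w^*\|\le\frac16$. The global loss of $\mathbf L^{(j)}$ is a convex combination of $L$ and $g$, both of which satisfy Assumption 2. Hence all these profiles are admissible.

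Write $\mathbb E'$ for expectation at $\mathbf L^{(N)}$, whose global loss is $g$. Stationarity gives $\mathbb E'\|w-w^*\|^2\le\varepsilon^2/\lambda^2$. Since $L$ is $\frac13$-smooth, it follows that $\mathbb E'L\le L(w^*)+\varepsilon^2/(6\lambda^2)$. By Lemma 1 and $g\ge0$,

$$\mathbb E_{\mathbf L}L\le\mathbb E_{\mathbf L}g+\mathbb E'L+2N\delta,$$

which proves (3). For the last claim, take $\lambda=\varepsilon^{2/3}/(6D^2)$. □

The moment condition holds with $D$ independent of $\varepsilon$ whenever $\|\nabla L(w)\|\ge a\|w\|-b$ for constants $a>0$ and $b$. This includes a Lipschitz loss with weight decay. For such losses, the mechanism becomes a global optimizer as $\varepsilon$ and $N\delta$ tend to zero.

### 3.3 Problem Formulation

The *communication* of a mechanism is the supremum, over profiles, of the expected number of uploaded bits. The server's problem is

$$\mathbb P:\quad\text{minimize communication}\quad\text{s.t.}\quad\varepsilon\text{-stationarity},\ \ \delta\text{-IC},\ \ \text{IR}.\tag{4}$$

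We impose no budget constraint. Let $\Gamma^*$ be the infimum in $\mathbb P$.

**Theorem 2.** *There are absolute constants $c_1,C>0$ such that, for all $N\ge2$, $d\ge1$, $\varepsilon\le c_1$ and $0\le\delta\le1/(1000N)$,*

$$\left(\frac{c_1}\varepsilon\right)^d\le\Gamma^*\le N\left(\frac C\varepsilon\right)^d\log^2\frac2\varepsilon.\tag{5}$$

*The lower bound already holds on Lipschitz profiles and without IR.*

Without IC, quantized gradient descent handles Lipschitz profiles with $O(Nd\,\varepsilon^{-2}\log(2/\varepsilon))$ bits, by inequality (15) below. The exponential cost in (5) is therefore due to incentives. Theorem 2 follows from Theorems 3 and 4.

## 4 The Complexity of Truthful Training

This section proves both sides of (5) and then considers running time.

Let $\mathbb B(R)$ be the closed ball of radius $R$ about $0$. A set is *$r$-separated* if its points are at mutual distance at least $r$. We use two standard volume estimates. An $r$-separated subset of a ball of radius $R$ has at most $(1+2R/r)^d$ points. A maximal one has a point within $r$ of every point of the ball, and so has at least $(R/r)^d$ points.

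### 4.1 Lower Bound under an Arbitrary Budget

We use the following theorem on set disjointness [22,23]. Alice and Bob hold sets $I,J\subseteq\{1,\dots,n\}$ with $|I\cap J|\le1$. Any public-coin protocol that decides whether the sets intersect, with error at most $\frac13$, exchanges at least $c_0n$ bits in the worst case. Here $c_0\in(0,1]$ is an absolute constant. Put $c=c_0/(4\cdot10^5)$.

**Theorem 3.** *Let $k$ be even with $2\le k\le N$, and let $\varepsilon\le ck/N$ and $\delta\le1/(1000k)$. Suppose a mechanism is $\varepsilon$-stationary and $\delta$-IC on Lipschitz profiles. Put $\Lambda=(ck/(N\varepsilon))^d$.*

*(a) Its communication is at least $\Lambda$.*

*(b) If the losses are accessed only through exact value and gradient queries, then some Lipschitz profile requires at least $\Lambda$ expected queries. This holds even if messages may be real numbers.*

**Proof.** *Step 1: The profiles.* Let $s=10N\varepsilon/k<0.2$ and $r_0=1/(1000s)$. Let $y_1,\dots,y_n$ be a maximal $2$-separated subset of $\mathbb B(r_0)$. Then

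$$c_0n\ge c_0(r_0/2)^d=c_0(20/c_0)^d\Lambda\ge20\Lambda\ge20.\tag{6}$$

Define

$$g_y(w)=s\sqrt{1+\|w-y\|^2},\qquad\phi_j(w)=\big(\max\{0,\,1-\|w-y_j\|^2\}\big)^2.$$

The function $g_y$ is convex, $s$-Lipschitz and $s$-smooth. For $y\in\mathbb B(r_0)$, we have $|g_y-g_0|\le0.001$ everywhere.

Call the open unit ball about $y_j$ *well $j$*. The wells are disjoint. Inside well $j$, with $x=w-y_j$,

$$\nabla\phi_j=-4(1-\|x\|^2)x,\qquad\nabla^2\phi_j=-4(1-\|x\|^2)\,\mathrm{Id}+8xx^\top.$$

Outside it, $\phi_j$ and $\nabla\phi_j$ vanish. Thus $\sum_ja_j\phi_j$ is $2$-Lipschitz and $8$-smooth whenever all $|a_j|\le1$. Consequently, every function

$$g_y+0.1\sum_ja_j\phi_j,\qquad y\in\mathbb B(r_0),\quad|a_j|\le1,\tag{7}$$

is $1$-Lipschitz and $1$-smooth, with initial gap at most $0.201$. Any profile consisting of such functions and zero functions is a Lipschitz profile.

In the profile $\mathbf L^{I,J}$, the first $k/2$ clients have loss $g_0-0.1\sum_{j\in I}\phi_j$. The next $k/2$ have loss $g_0-0.1\sum_{j\in J}\phi_j$, and the others have loss $0$. The global loss is

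$$\frac kN(g_0-0.1\psi),\qquad\text{where}\quad\psi=\frac12\sum_{j\in I}\phi_j+\frac12\sum_{j\in J}\phi_j.$$

*Step 2: The output finds the common well.* Suppose $I\cap J=\{j\}$. Add

$$u=g_{y_j}-g_0+0.1\psi$$

to the first $k$ losses. The new losses are $g_{y_j}\pm0.05\big(\sum_{l\in I}\phi_l-\sum_{l\in J}\phi_l\big)$. They have the form (7), so Lemma 1 applies.

Write $\mathbb E$ for expectation at $\mathbf L^{I,J}$, and $\mathbb E'$ for expectation at the fully shifted profile. The latter has global loss $L'=\frac kNg_{y_j}$. With $t=\|w-y_j\|$, stationarity gives

$$\theta:=\mathbb E'\frac{t^2}{1+t^2}=\frac{\mathbb E'\|\nabla L'(w)\|^2}{100\varepsilon^2}\le0.01.\tag{8}$$

We have $\psi\ge\phi_j$ and $1-\phi_j\le\min\{1,2t^2\}\le3t^2/(1+t^2)$. Hence $\mathbb E'\psi\ge1-3\theta$. Lemma 1 now gives

$$0.1(1-3\theta)-0.001\le\mathbb E'u\le\mathbb Eu+0.002\le0.1\,\mathbb E\psi+0.003,$$

so $\mathbb E\psi\ge0.96-3\theta$. Also, $\psi\le1$ in well $j$ and $\psi\le\frac12$ elsewhere. Therefore, at $\mathbf L^{I,J}$,

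$$\Pr(w\in\text{well }j)\ge2\,\mathbb E\psi-1\ge0.92-6\theta\ge0.86.\tag{9}$$

*Step 3: Communication.* Let the communication be $\Gamma$. Alice simulates the first $k/2$ clients, and Bob simulates the next $k/2$. They exchange every bit that these clients upload. With public coins, both can simulate the server and the remaining clients.

If the run would exceed $10\Gamma$ bits, they stop and answer "disjoint". By Markov's inequality, this has probability at most $0.1$. Otherwise both know $w$. They answer "intersecting" exactly when $w$ lies in a well whose index belongs to both sets, which takes two more bits to check.

This protocol never errs on disjoint sets. By (9), it errs with probability at most $0.24$ on intersecting sets. Thus $10\Gamma+2\ge c_0n$, and (6) gives $\Gamma\ge\Lambda$.

*Step 4: Queries.* Now let $\Gamma$ be the largest expected number of queries on the profiles $\mathbf L^{\{j\},\{j\}}$. Call a run on this profile *successful* if it makes at most $10\Gamma$ queries and outputs a point of well $j$. By (9), each $j$ has success probability at least $0.76$.

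Fix the coins, and run the mechanism on $\mathbf L^{\emptyset,\emptyset}$ for at most $10\Gamma$ queries. These queries and the output, if there is one, meet at most $10\Gamma+1$ wells. For every other $j$, the run on $\mathbf L^{\{j\},\{j\}}$ receives the same answers and is unsuccessful. Averaging over the coins gives $10\Gamma+1\ge0.76n$. By (6), $\Gamma\ge\Lambda$. □

Taking $k=2\lfloor N/2\rfloor\ge2N/3$ proves the lower bound in Theorem 2 with $c_1=2c/3$. The proof uses stationarity only in (8), where the global loss is convex. The bound thus holds even for mechanisms that promise accuracy only for convex global losses, provided they are $\delta$-IC on all Lipschitz profiles.

**Corollary 1.** *Let $N\ge2$ and $\varepsilon\le c/3$. If a mechanism is $\varepsilon$-stationary and $\delta$-IC on Lipschitz profiles, with communication below $2^d$, then*

$$\delta>\frac1{2000(1+N\varepsilon/c)}=\Omega\Big(\min\Big\{1,\frac1{N\varepsilon}\Big\}\Big).$$

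**Proof.** Let $k$ be the smallest even integer with $k\ge2N\varepsilon/c$. Then $2\le k\le N$ and $\Lambda\ge2^d$. Theorem 3 forces $\delta>1/(1000k)$, and $k\le2+2N\varepsilon/c$. □

In particular, at accuracy $\varepsilon=O(1/N)$, some client can gain a constant by lying, however large the population is.

### 4.2 Mechanism Design under Exact Truthfulness

Groves payments are truthful if the server minimizes exactly over a fixed set of models. A direct approach searches a ball of radius of order $1/\varepsilon$ at resolution $\varepsilon$. That takes $(C/\varepsilon)^{2d}$ evaluations, about the square of the lower bound. RACE closes this gap with a randomly centered regularizer, which leaves few nearly optimal models at every resolution.

Put $Z=4/\varepsilon$ and $K=\lceil\log_2Z\rceil$. Fix nested sets $\{0\}\subseteq X_0\subseteq\dots\subseteq X_K$, where $X_l$ is a maximal $2^{-l}$-separated subset of $\mathbb B(3Z)$. Set $X_l=X_K$ for $l>K$. For $z\in\mathbb B(Z)$, define

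$$\rho_z(w)=\frac{\|w-z\|^2}{2Z^2},\qquad\Phi_z(w)=L(w)-L(0)+\rho_z(w).$$

**Algorithm 1: RACE**

1. Draw $z$ uniformly from $\mathbb B(Z)$. Set $l=0$ and $\mathcal A_0=X_0$.
2. For every $x\in\mathcal A_l$, each client uploads $L_i(x)-L_i(0)$ to precision $4^{-l}$. The server obtains an estimate $\tilde\Phi(x)$ within $4^{-l}$ of $\Phi_z(x)$.
3. Keep $\mathcal S_l=\{x\in\mathcal A_l:\tilde\Phi(x)\le\min_{\mathcal A_l}\tilde\Phi+4\cdot4^{-l}\}$.
4. If $l\ge K$ and $\mathcal S_l$ is a single point, call it $w$ and go to Step 6.
5. If $l<K$, let $\mathcal A_{l+1}$ contain the points of $X_{l+1}$ within distance $2^{1-l}$ of $\mathcal S_l$. Otherwise let $\mathcal A_{l+1}=\mathcal S_l$. Increase $l$ by one and return to Step 2.
6. Each client $j$ uploads one bit encoding a random $v_j\in\{-6Z^2,6Z^2\}$ with mean $L_j(0)-L_j(w)$. Output $w$, set all $q_i=1$, and pay according to

$$\alpha R_i=e_{\max}+\sum_{j\ne i}v_j+N\big(\rho_z(0)-\rho_z(w)\big).\tag{10}$$

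Step 6 is well defined, since Assumption 1 gives $|L_j(x)-L_j(0)|\le3Z+\frac92Z^2\le6Z^2$ on $\mathbb B(3Z)$.

The analysis rests on the following bound, which does not depend on the resolution $r$.

**Lemma 2.** *Let $X\subseteq\mathbb B(3Z)$ be $r$-separated, and let $f:X\to\mathbb R$ be arbitrary. For $z$ uniform in $\mathbb B(Z)$, the expected number of $x\in X$ satisfying*

$$f(x)+\rho_z(x)\le\min_X(f+\rho_z)+8r^2\tag{11}$$

*is at most $(33Z)^d$.*

**Proof.** Let $E_x$ be the set of $z\in\mathbb B(Z)$ for which (11) holds. Take $z\in E_x$ and $z'\in E_{x'}$. Compare $x$ with $x'$ at $z$, compare $x'$ with $x$ at $z'$, and add the inequalities. The values of $f$ cancel, leaving

$$-\langle x-x',\,z-z'\rangle\le16r^2Z^2.$$

If $x+z=x'+z'$, this says that $\|x-x'\|\le4rZ$. By the packing estimate, each point of $\mathbb R^d$ therefore belongs to at most $(1+8Z)^d$ of the translates $x+E_x$. All these translates lie in $\mathbb B(4Z)$. The expected number is thus

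$$\sum_{x\in X}\frac{\operatorname{vol}(x+E_x)}{\operatorname{vol}\mathbb B(Z)}\le4^d(1+8Z)^d\le(33Z)^d,$$

where we used $Z\ge4$. □

**Theorem 4.** *On every admissible profile, RACE stops almost surely and outputs $w$ with $\|\nabla L(w)\|\le\varepsilon$. It is $0$-IC and IR. Its communication and its expected number of value queries are at most $N(C/\varepsilon)^d\log^2(2/\varepsilon)$.*

**Proof.** Let $\hat w$ minimize $\Phi_z$ over $X_K$.

*Step 1: $\hat w$ is stationary.* We have $\Phi_z(0)\le\frac12$. By Assumption 2, any $x$ with $\Phi_z(x)\le\Phi_z(0)$ satisfies $\|x-z\|\le\sqrt3Z$. This applies to $\hat w$. It also applies to a minimizer of $\Phi_z$ over $\mathbb R^d$, which exists by coercivity and hence lies in $\mathbb B(3Z)$.

That minimizer is within $2^{-K}$ of $X_K$, and $\Phi_z$ is $2$-smooth. Therefore

$$\|\nabla\Phi_z(\hat w)\|^2\le4\big(\Phi_z(\hat w)-\min_{\mathbb R^d}\Phi_z\big)\le4\cdot4^{-K}.\tag{12}$$

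It follows that $\|\nabla L(\hat w)\|\le(2+\sqrt3)/Z\le\varepsilon$.

*Step 2: $\hat w$ is never lost.* Let $x_l$ be a point of $X_l$ nearest to $\hat w$, so that $x_l=\hat w$ for $l\ge K$. For $l<K$, smoothness and (12) give

$$\Phi_z(x_l)-\Phi_z(\hat w)\le2\cdot2^{-K}2^{-l}+4^{-l}\le2\cdot4^{-l}.$$

Suppose $x_l\in\mathcal A_l$, as holds for $l=0$. Then $\tilde\Phi(x_l)\le\Phi_z(\hat w)+3\cdot4^{-l}$, while $\tilde\Phi\ge\Phi_z(\hat w)-4^{-l}$ on $\mathcal A_l$. Hence $x_l\in\mathcal S_l$. For $l<K$ we have $\|x_{l+1}-x_l\|\le2^{1-l}$, and for $l\ge K$ the two points coincide. In both cases $x_{l+1}\in\mathcal A_{l+1}$.

By induction, the algorithm can only output $\hat w$. Moreover, every $x\in\mathcal S_l$ satisfies

$$\Phi_z(x)\le\tilde\Phi(x_l)+5\cdot4^{-l}\le\Phi_z(\hat w)+8\cdot4^{-l}.\tag{13}$$

*Step 3: Communication.* Regard $\mathcal A_l$ and $\mathcal S_l$ as empty after the algorithm stops. Since $\Phi_z(\hat w)\le\min_{X_l}\Phi_z$, inequality (13) and Lemma 2 with $r=2^{-l}$ give $\mathbb E|\mathcal S_l|\le(33Z)^d$. Each survivor contributes at most $9^d$ points to $\mathcal A_{l+1}$, and $|\mathcal A_0|\le(1+6Z)^d$. Thus

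$$\mathbb E|\mathcal A_l|\le(300Z)^d\quad\text{for every }l.\tag{14}$$

If the algorithm continues beyond a level $l\ge K$, then (13) gives distinct $x,x'\in X_K$ with $|\Phi_z(x)-\Phi_z(x')|\le8\cdot4^{-l}$. This difference is affine in $z$, with gradient of norm $\|x-x'\|/Z^2\ge1/(2Z^3)$. For a fixed pair, $z$ must therefore lie in a slab of width at most $32Z^34^{-l}$.

Each one-dimensional marginal of $z$ has density at most $d/(2Z)$, since a ball contains the double cone over its central section. Also, $|X_K|\le(13Z^2)^d$. A union bound over pairs gives

$$\mathbb E|\mathcal A_{l+1}|\le16dZ^2(13Z^2)^{3d}\,4^{-l}\le4^{K'-l}\qquad(l\ge K),$$

for some integer $K'\ge K$ with $K'=O(d\log Z)$. In particular, the algorithm stops almost surely.

A value at level $l$ takes one query and $O(l+\log Z)$ bits. Use (14) up to level $K'$ and the geometric bound afterwards. The expected total is $O(NK'^2(300Z)^d)$, which is at most the stated bound for a suitable $C$.

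*Step 4: Incentives.* Fix $z$, and suppose all clients except possibly $i$ are honest. By (1) and (10), the expected utility of client $i$, given the output $w$, is

$$e_{\max}-e_i+N\big(\Phi_z(0)-\Phi_z(w)\big),$$

where $\Phi_z$ is formed from the true losses. Every possible output lies in $X_K$, and honest play produces the minimizer of $\Phi_z$ on $X_K$. This proves $0$-IC. Since $0\in X_K$, the honest utility is non-negative, which proves IR. □

This completes the proof of Theorem 2.

### 4.3 Hardness under Data Manipulation

The losses in Theorem 3 have exponentially long descriptions. We now show that the obstacle persists for a standard model and small explicit datasets.

Let $\sigma(t)=1/(1+e^{-t})$. An example is a pair $(a,b)\in\mathbb Z^d\times\mathbb Z$, with its label absorbed into the sign. A client with a dataset $\mathcal T$ of $M$ examples has loss

$$\frac1M\sum_{(a,b)\in\mathcal T}\sigma(\langle a,w\rangle+b)+\frac\lambda2\|w\|^2.$$

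Here $\mathcal D$ consists of the profiles of this form with given public $d$, $M$ and $\lambda$. A client can lie only by training on another dataset of the same size. All entries, as well as $1/\lambda$ and $1/\varepsilon$, are integers written in unary. Gradient descent then finds an $\varepsilon$-stationary point in polynomial time.

**Theorem 5.** *Fix $N\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm computes, for all $d,M,\lambda,\varepsilon$, the output model of a mechanism that is $\varepsilon$-stationary and $(\varepsilon/N)$-IC on this domain.*

**Proof.** Take a 3-SAT formula with $d$ variables and $p$ clauses, each with three literals. Put

$$m=2d+p,\quad\kappa=100m,\quad M=100m^2,\quad\lambda=\frac1{5M},\quad\varepsilon=\frac1{10^5m^3}.$$

For clause $h$, let $\ell_h(w)$ be the sum of its literals, reading variable $j$ as $w_j$ and its negation as $-w_j$. Define

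$$F(w)=\sum_{j=1}^d\Big[\sigma\big(\kappa(0.7+w_j)\big)+\sigma\big(\kappa(0.7-w_j)\big)-1\Big]+\sum_{h=1}^p\sigma\big(-\kappa(2+\ell_h(w))\big).$$

The $j$th bracket equals $\sigma(\kappa(0.7-|w_j|))-\sigma(-\kappa(0.7+|w_j|))$. It lies in $[0,1]$, so $0\le F\le m$. It is at least $\frac14$ when $|w_j|\le0.7$. If all $|w_j|>0.7$ and $\operatorname{sign}(w)$ violates clause $h$, then $\ell_h(w)<-2.1$, and that clause contributes at least $\frac12$. Hence $F(w)<\frac14$ implies that $\operatorname{sign}(w)$ satisfies the formula.

Let $\mathcal T$ contain $100m$ copies of each of the $m$ examples appearing in $F$. Its data loss is $F/m$ plus a constant. We run the algorithm with all clients holding $\mathcal T$, and write $\mathbb E$ for this run.

Suppose $y\in\{-1,1\}^d$ satisfies the formula. For the analysis only, let $\mathcal T'$ contain the $d$ examples appearing in $G(w)=\sum_j\sigma(-y_jw_j)$, padded to size $M$ with copies of $(0,0)$. Write $\mathbb E'$ for the run in which all clients hold $\mathcal T'$. Up to a constant, their loss is

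$$\frac1M\sum_{j=1}^d\Big[\sigma(-t_j)+\frac{t_j^2}{10}\Big],\qquad t_j=y_jw_j.$$

Since $|\sigma''|<0.1$, this loss is $1/(10M)$-strongly convex. The derivative $t/5-\sigma'(t)$ is negative at $0.9$ and positive at $1$. The minimizer is therefore $t^*y$ for some $t^*\in(0.9,1)$.

By stationarity and Markov's inequality, this run has $\|w-t^*y\|>0.1$ with probability at most $(100M\varepsilon)^2=0.01/m^2$. Otherwise all $t_j\in[0.8,1.1]$ and all $\ell_h(w)\ge-1.4$, so $F(w)\le me^{-10m}\le0.001$. Thus $\mathbb E'F\le0.011$.

Replacing $\mathcal T$ by $\mathcal T'$ adds $u=G/M-F/m$, up to a constant, to a client's loss. Lemma 1 and $0\le G\le d$ give

$$\mathbb EF\le\mathbb E'F+\frac{md}M+2m\varepsilon<\frac18.$$

So, with probability at least $\frac12$, the signs of the output on $\mathcal T$ satisfy the formula. This can be checked directly, which places 3-SAT in RP. □

## 5 Mechanism Design under Relaxed Truthfulness

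This section gives two ways to recover polynomial communication. All profiles here are Lipschitz profiles, and we do not impose IR.

### 5.1 Approximate Truthfulness

The first observation is elementary: a client who is rarely sampled has little to gain.

**Proposition 1.** *On Lipschitz profiles, there is an $\varepsilon$-stationary, $81/(N\varepsilon^6)$-IC mechanism with fixed rewards and communication $O(\varepsilon^{-4}d\log(2d))$.*

**Proof.** Run $T=\lceil8/\varepsilon^4\rceil$ steps of stochastic gradient descent with step size $\eta=\varepsilon^2/4$. Each step samples one client uniformly, so $q_i=1/N$. That client rounds each gradient coordinate, without bias, to an adjacent multiple of $1/\sqrt d$. Its message has norm at most $2$. Output a uniformly chosen iterate among $w_0,\dots,w_{T-1}$.

Smoothness gives $\mathbb EL(w_{t+1})\le\mathbb EL(w_t)-\eta\,\mathbb E\|\nabla L(w_t)\|^2+2\eta^2$. Summing yields $\mathbb E\|\nabla L(w)\|^2\le1/(\eta T)+2\eta\le\varepsilon^2$.

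A given client is ever sampled with probability at most $T/N$, and all outputs lie in $\mathbb B(2\eta T)$. Its gain is therefore at most $4\eta T^2/N\le81/(N\varepsilon^6)$. □

Together with Corollary 1, this locates the threshold in $N$. For fixed $\varepsilon\le c/3$ and large $d$, the smallest gain from lying achievable with fewer than $2^d$ bits is $\Theta(1/N)$. Payments cannot improve this order.

### 5.2 Bayesian Truthfulness

Suppose now that types are drawn from a commonly known prior, possibly with correlation. A mechanism is *Bayesian IC* if honest play maximizes each client's expected utility, given its own type, when the others are honest.

**Theorem 6.** *For every finitely supported prior whose loss profiles are Lipschitz, there is a Bayesian IC mechanism that, on average over the prior, satisfies $\mathbb E\|\nabla L(w)\|^2\le\varepsilon^2$ and uploads $O(Nd\,\varepsilon^{-2}\log(2/\varepsilon))$ bits.*

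**Proof.** Let $Q$ be a maximal $(\varepsilon/2)$-separated subset of $\mathbb B(1)$, so $|Q|\le(5/\varepsilon)^d$. Consider deterministic protocols of the following form. In each round, every client announces an element of $Q$, chosen from its type and the public history. The server subtracts their mean from the current model. A rule based on the public history determines the stopping time $T$.

Put $\gamma=\varepsilon^2/4$, and choose a protocol minimizing

$$V=\mathbb E[L(w)-L(0)+\gamma T].$$

Stopping immediately gives $V=0$. By Assumption 2, every protocol with $V\le0$ has $\mathbb ET\le1/\gamma$. On the support of the prior, it therefore stops within $1/(\gamma p_{\min})$ rounds, where $p_{\min}$ is the least positive probability. So $V$ takes finitely many non-positive values, and a minimizer exists. We impose the same round limit on all other histories. The bound $\mathbb ET\le4/\varepsilon^2$ gives the claimed communication.

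At the end, client $j$ sends one bit encoding $v_j\in\{-T,T\}$ with mean $L_j(0)-L_j(w)$. This is possible because $\|w\|\le T$. Set $q_i=1$ and

$$\alpha R_i=e_{\max}+\sum_{j\ne i}v_j-N\gamma T.$$

Averaged over these bits, the utility of client $i$ is $e_{\max}-e_i-N[L(w)-L(0)+\gamma T]$. If one of its types had a profitable deviation, assigning that deviation to that type would lower $V$. Hence the mechanism is Bayesian IC.

For stationarity, extend the protocol by one round, in which each client announces a point of $Q$ nearest to $\nabla L_i(w)$. The mean $\hat g$ satisfies $\|\hat g-\nabla L(w)\|\le\varepsilon/2$. By smoothness,

$$L(w-\hat g)\le L(w)-\langle\nabla L(w),\hat g\rangle+\tfrac12\|\hat g\|^2\le L(w)-\tfrac12\|\nabla L(w)\|^2+\frac{\varepsilon^2}8.\tag{15}$$

The extension cannot lower $V$, so $\frac12\mathbb E\|\nabla L(w)\|^2\le\varepsilon^2/8+\gamma<\varepsilon^2/2$. □

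Theorem 6 bounds communication only, and finding its strategies may be computationally expensive. It also averages accuracy and communication over the prior. The next result shows that this averaging does not by itself avoid the lower bound.

**Proposition 2.** *Let $N\ge2$, $\varepsilon\le c_1$ and $\delta\le1/(1000N)$. There is a finitely supported prior on Lipschitz profiles with the following property. Any mechanism that is $\delta$-IC on its support, and has prior-averaged $\mathbb E\|\nabla L(w)\|^2\le\varepsilon^2/3$, uploads at least $\frac12(c_1/\varepsilon)^d$ bits on average.*

**Proof.** Use the construction of Theorem 3 with $k=2\lfloor N/2\rfloor$. By the minimax theorem, there is a distribution $\nu$ on pairs with $|I\cap J|\le1$ under which every protocol with fewer than $c_0n$ bits errs with probability above $\frac13$. Let the prior be the equal mixture of three distributions:

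- the profile $\mathbf L^{I,J}$ with $(I,J)\sim\nu$;
- the same, but fully shifted as in Step 2 whenever $I$ and $J$ intersect;
- the uniform distribution on all intermediate profiles in these shifts.

Set $\theta=0$ for disjoint pairs. The identity in (8) gives $\mathbb E_\nu\theta\le0.01$. By the bound $0.92-6\theta$ in (9), the output misses a common well with $\nu$-probability at most $0.14$.

Let $\Gamma$ be the average communication. Stopping the simulation after $30\Gamma$ bits adds error at most $0.1$ under $\nu$. Hence $30\Gamma+2\ge c_0n\ge20\Lambda$, and $\Gamma\ge\Lambda/2\ge\frac12(c_1/\varepsilon)^d$. □

## 6 Conclusion

We studied non-convex FL with clients who value the trained model and can misreport their losses. First, ex-post incentive compatibility was shown to turn stationarity into global optimality under the conditions of Theorem 1. Second, for smooth losses and a gain from lying of at most $1/(1000N)$, the worst-case communication was determined up to the constant in the base and a factor $N\log^2(2/\varepsilon)$. Third, for Lipschitz losses, approximate and Bayesian truthfulness were each shown to permit polynomial communication.

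The results are theoretical, assume the utility (1), and do not exclude efficient mechanisms for narrower classes of losses or manipulations. RACE may charge clients, and we have not minimized its budget. Two questions remain open. One is the exact dependence on $\varepsilon$ of the unavoidable gain from lying, which for large $N$ and $d$ lies between the orders $1/(N\varepsilon)$ and $1/(N\varepsilon^6)$. The other is whether the Bayesian guarantee can be achieved in polynomial time for useful priors.

## References

1. McMahan B, Moore E, Ramage D, Hampson S, Agüera y Arcas B. Communication-efficient learning of deep networks from decentralized data. AISTATS; 2017.
2. Lu J, Huang T, Xie Y, Cao S, Li B. A federated learning incentive mechanism for dynamic client participation: unbiased deep learning models. Comput Mater Contin. 2025. doi:10.32604/cmc.2025.060094.
3. Chakarov D, Tsoy N, Minchev K, Konstantinov N. Incentivizing truthful collaboration in heterogeneous federated learning. arXiv:2412.00980; 2024.
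4. Groves T. Incentives in teams. Econometrica. 1973;41(4):617–31.
5. Nisan N, Ronen A. Computationally feasible VCG mechanisms. J Artif Intell Res. 2007;29:19–47.
6. Ding N, Fang Z, Huang J. Optimal contract design for efficient federated learning with multi-dimensional private information. IEEE J Sel Areas Commun. 2021;39(1):186–200.
7. Luo B, Feng Y, Wang S, Huang J, Tassiulas L. Incentive mechanism design for unbiased federated learning with randomized client participation. ICDCS; 2023.
8. Dorner FE, Konstantinov N, Pashaliev G, Vechev M. Incentivizing honesty among competitors in collaborative learning and optimization. NeurIPS; 2023.
9. Chen Z, Wang Y. Gradient manipulation in distributed stochastic gradient descent with strategic agents: truthful incentives with convergence guarantees. arXiv:2603.27962; 2026.
10. Roberts K. The characterization of implementable choice rules. In: Laffont JJ, editor. Aggregation and revelation of preferences. North-Holland; 1979.
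11. Papadimitriou C, Schapira M, Singer Y. On the hardness of being truthful. FOCS; 2008.
12. Dobzinski S. An impossibility result for truthful combinatorial auctions with submodular valuations. STOC; 2011.
13. Dughmi S, Vondrák J. Limitations of randomized mechanisms for combinatorial auctions. FOCS; 2011.
14. Dobzinski S, Vondrák J. The computational complexity of truthfulness in combinatorial auctions. EC; 2012.
15. Assadi S, Khandeparkar H, Saxena RR, Weinberg SM. Separating the communication complexity of truthful and non-truthful combinatorial auctions. STOC; 2020.
16. Dobzinski S, Ron S. The communication complexity of payment computation. STOC; 2021.
17. Rubinstein A, Zhao J. The randomized communication complexity of randomized auctions. STOC; 2021.
18. Lavi R, Mu'alem A, Nisan N. Towards a characterization of truthful combinatorial auctions. FOCS; 2003.
19. Nemirovsky AS, Yudin DB. Problem complexity and method efficiency in optimization. Wiley; 1983.
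20. Dughmi S, Roughgarden T. Black-box randomized reductions in algorithmic mechanism design. FOCS; 2010.
21. Minty GJ. Monotone (nonlinear) operators in Hilbert space. Duke Math J. 1962;29(3):341–6.
22. Kalyanasundaram B, Schnitger G. The probabilistic communication complexity of set intersection. SIAM J Discrete Math. 1992;5(4):545–57.
23. Razborov AA. On the distributional complexity of disjointness. Theor Comput Sci. 1992;106(2):385–90.
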